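\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\loss}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wnorm}[1]{\lVert #1\rVert_{*}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\gdpolyak}{\texttt{GDPolyak}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of local linear convergence\\ for overparameterized Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fitting a Gaussian mixture with more components than the ground truth has.
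Wang, Charisopoulos and Fazel showed that gradient descent with occasional Polyak steps then converges locally at a nearly linear rate, down to a level set by the mismatch $\Delta_\pi$ in the mixture weights. Their proof follows the iterates relative to a curved manifold, the ravine.
We give a short, self-contained proof that needs no manifold. To leading order the loss is a weighted homogeneous polynomial, and Euler's identity for it yields one fixed norm that decreases under both kinds of step.
The argument requires no quantitative separation of the true means. It also follows the iterates to the optimal loss level $\Delta_\pi^2$, whereas the earlier trajectory analysis stops at $\Delta_\pi^{4/3}$.
\end{abstract}

\section{Introduction}

Gaussian mixtures are a basic test case for gradient methods on latent variable models. Write $\phi(\cdot\mid\nu)$ for the density of $\mathcal N(\nu,\Id)$ on $\R^d$. An unknown \emph{teacher} $p^\star$ with $m$ components is fitted by a \emph{student} $p_{\mu,\pi}$ with $n\ge m$ components by minimizing the Kullback--Leibler (KL) divergence:
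\[
p^\star=\sum_{\ell=1}^m\pi^\star_\ell\,\phi(\cdot\mid\mu^\star_\ell),\qquad
p_{\mu,\pi}=\sum_{i=1}^n\pi_i\,\phi(\cdot\mid\mu_i),\qquad
\loss(\mu,\pi)=\int p^\star\log\frac{p^\star}{p_{\mu,\pi}}.
\]
Population gradient EM updates the means by gradient descent on $\loss$. For $n=m\ge3$ the loss can have bad local minima~\cite{JZBWJ}, while with enough extra components gradient EM recovers a well-separated teacher from a random start~\cite{ZXFD}. The price is a singular Hessian at the solution, and with it a sublinear local rate.

Wang, Charisopoulos and Fazel~\cite{WCF} removed this slowdown. Once the students have clustered around the teacher means, they freeze the weights and run the \gdpolyak{} method of Davis, Drusvyatskiy and Jiang~\cite{DDJ}. One \emph{epoch} of that method is a Polyak step followed by $K$ short steps:
\begin{equation}\label{eq:epoch}
\boxed{\;
\mu\leftarrow\mu-\frac{\loss(\mu,\pi)}{\norm{\nabla_\mu\loss(\mu,\pi)}^2}\nabla_\mu\loss(\mu,\pi);
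\qquad\text{then $K$ times:}\quad
\mu\leftarrow\mu-\eta\nabla_\mu\loss(\mu,\pi).\;}
\end{equation}
The run halts if the gradient vanishes.

\subsection{Our contributions}

The proof in~\cite{WCF} has three layers. It takes quartic growth from an identifiability theorem of~\cite{ZXFD}. It applies the ravine theory of~\cite{DDJ} to a reference loss with corrected weights. Finally, it transfers the conclusions to the actual loss by comparing Polyak steps on the two objectives and bounding the drift along the ravine during short steps. Much of this work arises because a Polyak step throws the iterate off the ravine, so that progress along it and distance to it must be tracked separately. This suggests a question:

\begin{center}
\itshape Is there a single quantity that both kinds of step decrease?
\end{center}

There is. Split the error in the means as $u+v$, with $u$ in the kernel of the Hessian and $v$ orthogonal to it. Then $\norm u^2+2\norm v^2$ decreases at every step until the loss is $O(\Delta_\pi^2)$. From this observation we obtain:
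\begin{enumerate}[(i)]
\item A proof of the main results of~\cite{WCF} from Taylor's theorem and the inequalities of Pinsker and Young. No result of~\cite{WCF,DDJ,DD,ZXFD} is used. The ravine, and with it the implicit function theorem, enters only when we recover the statements of~\cite{WCF} that mention it.
\item One argument for exact and mismatched weights, in which the mismatch is another variable of the Taylor expansion.
\item Convergence to loss $O(\Delta_\pi^2)$ and distance $O(\Delta_\pi^{1/2})$. This loss level is announced in~\cite{WCF}, but the trajectory analysis there ends at distance of order $\Delta_\pi^{1/3}$, where the loss on the ravine is of order $\Delta_\pi^{4/3}$.
\end{enumerate}

\paragraph{Notation and basic constructions.}
We assume only that the teacher has distinct means and positive weights, which is weaker than~\cite[Assumption~1]{WCF}. Fix a partition $[n]=\bigsqcup_{\ell=1}^mS_\ell$ into nonempty clusters and student weights $\pi_i\ge w>0$ summing to one. The target $\tmu\in\R^{nd}$ has $\tmu_i=\mu^\star_\ell$ for $i\in S_\ell$. Following~\cite{WCF}, define the cluster weights, the mismatch and the reference weights by
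\[
\widehat\pi_\ell:=\sum_{i\in S_\ell}\pi_i,\qquad
\delta_\ell:=\frac{\widehat\pi_\ell-\pi^\star_\ell}{\pi^\star_\ell},\qquad
\Delta_\pi:=\max_\ell|\delta_\ell|,\qquad
\bar\pi_i:=\frac{\pi_i}{1+\delta_\ell}\quad(i\in S_\ell).
\]
Thus $p_{\tmu,\bar\pi}=p^\star$. Let $P$ be the orthogonal projection onto
\[
T:=\Big\{x\in\R^{nd}:\ \sum_{i\in S_\ell}\pi_ix_i=0\ \text{ for all }\ell\Big\},
\]
a subspace that does not change if $\pi$ is replaced by $\bar\pi$. With $\norm\cdot$ the Euclidean norm, we always write
\[
x:=\mu-\tmu,\qquad u:=Px,\qquad v:=x-u,\qquad \wnorm x^2:=\norm u^2+2\norm v^2 .
\]
Note that $\norm x\le\wnorm x\le\sqrt2\norm x$. Unless stated otherwise, constants depend only on the teacher and on $w$. This includes the sizes of neighborhoods and the constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$. The positive constants $c,C$ may change from line to line.

\section{Related work}

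\paragraph{Gradient EM and overparameterization.}
Dwivedi et al.~\cite{DHKWJY} analyze the slowdown of EM on overspecified mixtures. Global convergence of overparameterized gradient EM, at a sublinear rate, is proved in~\cite{XFD} for one teacher component and in~\cite{ZXFD} for separated mixtures. The local acceleration results that we reprove, and the device of reference weights, are due to~\cite{WCF}.

\paragraph{Identifiability of mixtures.}
Our lower bound on the loss is the strong identifiability argument of Chen~\cite{Chen}, extended to several dimensions by Nguyen~\cite{Nguyen}: expand the density to second order and use linear independence. Bounding a $\chi^2$-divergence by differences of moments, as our upper bound does, is also standard; see~\cite{WY}. We prove the special cases we need.

\paragraph{Polyak steps under fourth-order growth.}
The method~\eqref{eq:epoch} and its analysis by ravines come from~\cite{DDJ}. The proof closest to ours is that of Davis and Drusvyatskiy~\cite{DD}, who avoid the ravine for \emph{convex} functions with an isolated minimizer. We keep their outline: the distance to the minimizer never grows, short steps shrink the gradient to cubic size, and a Polyak step then contracts. They use convexity to keep the distance monotone and to eliminate the cubic Taylor terms of type $u^2v$. The mixture loss can have such terms and need not be locally convex (Remark~\ref{rem:nonconvex}), so their theorem does not cover it, even with exact weights. The new ingredient here is the norm $\wnorm\cdot$. It replaces both uses of convexity, and we also need no counterpart of their drift estimate.

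The one-step distance computation is Polyak's~\cite{Polyak}. The inequality we feed into it is a weighted form of quasar-convexity~\cite{HMR,HSS}. Grading a Taylor series by weights is classical in singularity theory~\cite{AGV}.

\section{Main results}

The results come in two parts: a two-sided estimate of the loss, and its consequences for the iterates. We first show the mechanism on a polynomial. Complete proofs are in Appendices~\ref{app:background}--\ref{app:acceleration}.

\subsection{A warm-up: weighted homogeneity}

Take the example $f(u,v)=u^4+10(v-u^2)^2$ of~\cite{DDJ}, whose ravine is the parabola $v=u^2$. On the curve $v=\frac32u^2$ we have $u\,\partial_uf+v\,\partial_vf=-u^4$, so a gradient step taken there moves \emph{away} from the minimizer in Euclidean distance. However, $f(tu,t^2v)=t^4f(u,v)$, and differentiating at $t=1$ gives
\[
u\,\partial_uf+2v\,\partial_vf=4f .
\]
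The vector $(u,2v)$ is half the gradient of $u^2+2v^2$. Hence a gradient step with any stepsize $t\le f/\norm{\nabla f}^2$ lowers $u^2+2v^2$ by at least $8tf-2t^2\norm{\nabla f}^2\ge6tf$. This covers short steps and Polyak steps, on or off the ravine.

\subsection{Geometry of the loss}

The KL loss scales in the same way, with the mismatch behaving like $v$. The first theorem contains~\cite[Theorem~3.1]{WCF}, whose formal versions are Theorems~B.5 and~B.6 there.

\begin{theorem}[Two-sided growth]\label{thm:geometry}
If $\norm{\mu-\tmu}$ and $\Delta_\pi$ are sufficiently small, then
\begin{equation}\label{eq:growth}
\loss(\mu,\pi)\asymp\norm u^4+\norm v^2+\Delta_\pi^2 .
\end{equation}
Consequently, $H:=\nabla^2_{\mu\mu}\loss(\tmu,\bar\pi)$ has kernel $T$, and its eigenvalues on $T^\perp$ are at least a constant $\lambda>0$. Moreover, with the cluster means $\bar\mu_\ell:=\widehat\pi_\ell^{-1}\sum_{i\in S_\ell}\pi_i\mu_i$,
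\begin{equation}\label{eq:bias}
\sqrt{\loss(\mu,\pi)}\gtrsim\sum_{i}\pi_i\norm{\mu_i-\tmu_i}^2
=\sum_\ell\widehat\pi_\ell\norm{\bar\mu_\ell-\mu^\star_\ell}^2
+\underbrace{\sum_\ell\sum_{i\in S_\ell}\pi_i\norm{\mu_i-\bar\mu_\ell}^2}_{=:\,\mathsf D(\mu)} .
\end{equation}
\end{theorem}

\subsection{Convergence under weight mismatch}

\begin{theorem}[Local nearly linear convergence]\label{thm:main}
There are constants $\varepsilon_0,\eta_0,c,C>0$ with the following property. Let $0<\eta\le\eta_0$ and $K,N\ge1$, and run $N$ epochs of~\eqref{eq:epoch} from any point within distance $\varepsilon_0$ of $\tmu$. Then some iterate $\mu$ satisfies
\begin{equation}\label{eq:rate}
\loss(\mu,\pi)+\norm{\mu-\tmu}^4\le C\big(\Delta_\pi^2+e^{-cN}+e^{-c\eta K}\big).
\end{equation}
If $\Delta_\pi=0$, the last iterate satisfies~\eqref{eq:rate}.
\end{theorem}

So the best iterate has loss $O(\Delta_\pi^2+\epsilon)$ after $O(\eta^{-1}\log^2(1/\epsilon))$ evaluations of the loss and its gradient. By~\eqref{eq:growth}, the term $\Delta_\pi^2$ cannot be improved. For $\Delta_\pi=0$ we recover the rate $Ce^{-c\eta\min\{K,N\}}$ of~\cite[Remark~3.2 and Theorem~A.3]{WCF}.

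For $\Delta_\pi>0$, the guarantees of~\cite{WCF} concern a single epoch started near the Morse ravine of the reference loss. This is the set~\cite[Definition~3.2]{DDJ}
\[
\cM:=\{\mu\text{ near }\tmu:\ \nabla_\mu\loss(\mu,\bar\pi)\in T\}.
\]
Write $P_\cM$ for the nearest-point projection onto $\cM$ and $\dist_\cM$ for the distance to it.

\begin{theorem}[Contraction near the ravine]\label{thm:ravine}
For every $A>0$ there are $q\in(0,1)$ and $\varepsilon_A>0$, depending also on $A$, with the following property. Suppose that $0<\norm{\mu-\tmu}\le\varepsilon_A$ and
\begin{equation}\label{eq:annulus}
\max\{\dist_\cM(\mu),\,\Delta_\pi\}\le A\norm{\mu-\tmu}^3 .
\end{equation}
Let $\mu^{(0)}$ be the result of a Polyak step from $\mu$, and let $\mu^{(1)},\mu^{(2)},\dots$ follow by short steps with $0<\eta\le\eta_0$. Then, for every $j\ge0$,
\[
\norm{\mu^{(j)}-\tmu}\le q\norm{\mu-\tmu}
\qquad\text{and}\qquad
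\norm{P_\cM(\mu^{(j)})-\tmu}\le q\norm{P_\cM(\mu)-\tmu}.
\]
\end{theorem}

The hypotheses in~\cite{WCF} bound the left side of~\eqref{eq:annulus} by a constant multiple of $\mathsf D(\mu)^{3/2}$ or of $\mathsf D(P_\cM(\mu))^{3/2}$. Either bound implies~\eqref{eq:annulus}, because $\mathsf D(\mu)\le\norm{\mu-\tmu}^2$ and $\norm{P_\cM(\mu)-\tmu}\le2\norm{\mu-\tmu}$. The case $j=0$ therefore gives~\cite[Theorems~3.4 and~D.8]{WCF}, and general $j$ gives~\cite[Corollary~D.1]{WCF}. Those statements also allow the iterate to fall into a core region instead of contracting; that alternative is not needed.

\paragraph{Proof sketch.}
Expanding the student density to second order gives~\eqref{eq:growth}. If $u$ is given order one and $v,\delta$ order two, this forces the Taylor series of the loss to begin at order four. Euler's identity then gives $\ip{\nabla_\mu\loss,u+2v}\ge3\loss$ whenever $\loss\gg\Delta_\pi^2$ (Lemma~\ref{lem:euler}). As in the warm-up, no step increases $\wnorm x$. Short steps drive the gradient down to cubic size (Lemma~\ref{lem:step}), and then a Polyak step shrinks $\wnorm x$ by a constant factor.

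\subsection*{Discussion and future work}

The convergence proof uses the mixture only through smoothness and~\eqref{eq:growth}. It therefore applies to any smooth function with fourth-order growth at an isolated minimizer, convex or not (Remark~\ref{rem:general}). Like~\cite{WCF}, we treat the population loss with frozen positive weights, do not quantify the neighborhood, and claim nothing about Polyak steps taken after the mismatch level has been reached. It would be interesting to find a similar Lyapunov function when the weights keep moving, since the minimizers are then no longer isolated.

\appendix

\section{Background}\label{app:background}

\paragraph{Smoothness.}
Let $z\in\R^d$ denote the data variable. Up to a term free of the parameters, $\log p_{\mu,\pi}(z)$ is the log-sum-exp of the numbers $\log\pi_i+\ip{z,\mu_i}-\frac12\norm{\mu_i}^2$. Every derivative of log-sum-exp of positive order is bounded. Hence every parameter derivative of $\log p_{\mu,\pi}(z)$ is bounded by a polynomial in $\norm z$, uniformly for bounded means and weights bounded away from zero. Differentiating under the integral shows that $\loss$ is $C^\infty$ wherever the weights are positive.

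\paragraph{Coordinates.}
We hold $\bar\pi$ fixed and treat the mismatch $\delta$ as a variable in the subspace $Z:=\{\delta\in\R^m:\sum_\ell\pi^\star_\ell\delta_\ell=0\}$. It determines the weights through $\pi_i=(1+\delta_\ell)\bar\pi_i$ for $i\in S_\ell$. For $\norm x\le1$ and $\Delta_\pi\le\frac12$, set
\[
f(x,\delta):=\loss(\tmu+x,\pi),\qquad g:=\nabla_xf,\qquad
\rho:=\big(\norm u^2+\norm v+\Delta_\pi\big)^{1/2}.
\]
Then $\norm x\le\rho$, and~\eqref{eq:growth} reads $f\asymp\rho^4$. Since $\bar\pi_i\ge w\min_\ell\pi^\star_\ell$ and $n\le1/w$, the derivatives of $f$ up to order five are bounded by a constant.

\section{Geometry under weight perturbation}\label{app:geometry}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
Write $p=p_{\mu,\pi}$, $\phi_\ell=\phi(z\mid\mu^\star_\ell)$ and $z_\ell=z-\mu^\star_\ell$. For $i\in S_\ell$,
\[
\phi(z\mid\mu_i)=\phi_\ell\cdot\exp\big(\ip{z_\ell,x_i}-\tfrac12\norm{x_i}^2\big).
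\]
In particular, $p\gtrsim e^{-\norm z}p^\star$. For $\norm{x_i}\le1$, the third derivatives of the exponential factor in $x_i$ are $O(e^{2\norm z})$. Expanding it to second order and summing over $i$ gives
\begin{equation}\label{eq:expansion}
p-p^\star=G+O\big(\norm x^3e^{2\norm z}p^\star\big),\qquad
G:=\sum_\ell\Big(a_\ell+\ip{b_\ell,z_\ell}+\tfrac12\big(\ip{z_\ell,M_\ell z_\ell}-\tr M_\ell\big)\Big)\phi_\ell,
\end{equation}
where
\[
a_\ell=\pi^\star_\ell\delta_\ell,\qquad b_\ell=\sum_{i\in S_\ell}\pi_ix_i,\qquad M_\ell=\sum_{i\in S_\ell}\pi_ix_ix_i^{\mathsf T}.
\]
Clearly $\norm a\asymp\Delta_\pi$. The linear map $x\mapsto b$ has kernel $T$ and orthogonal rows of length $\asymp1$, so $\norm b\asymp\norm v$. The $M_\ell$ are positive semidefinite with total trace $\sum_i\pi_i\norm{x_i}^2$, so $\norm M\asymp\norm x^2$. Altogether, $\norm{(a,b,M)}\asymp\rho^2$.

\emph{Upper bound.} By~\eqref{eq:expansion}, $|p-p^\star|\lesssim\rho^2e^{2\norm z}p^\star$. Since $\log t\le t-1$,
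\[
f\le\int p^\star\Big(\frac{p^\star}{p}-1\Big)=\int\frac{(p-p^\star)^2}{p}\lesssim\rho^4\int e^{5\norm z}p^\star\lesssim\rho^4 .
\]

\emph{Lower bound.} We claim that the linear map $(a,b,M)\mapsto G$, with the $M_\ell$ symmetric, is injective. If $G=0$, then $\sum_\ell h_\ell(z)e^{\ip{\mu^\star_\ell,z}}=0$, where $h_\ell$ is a positive multiple of the polynomial that multiplies $\phi_\ell$ in~\eqref{eq:expansion}. Take $\xi\in\R^d$ such that the numbers $\ip{\mu^\star_\ell,\xi}$ are distinct. Every $h_\ell$ vanishes on the line $z=t\xi$, since otherwise the nonzero term with the largest exponent would dominate as $t\to\infty$. Such $\xi$ are dense, so $h_\ell=0$. This gives in turn $M_\ell=0$, $b_\ell=0$ and $a_\ell=0$.

Thus $\norm G_{L^1}$ is a norm on the finite-dimensional space of triples $(a,b,M)$, and so $\norm G_{L^1}\gtrsim\rho^2$. The remainder in~\eqref{eq:expansion} is $O(\rho^3)$ in $L^1$. For small $\rho$, Pinsker's inequality gives
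\[
f\ge\tfrac12\norm{p-p^\star}_{L^1}^2\gtrsim\rho^4 .
\]

\emph{Consequences.} By~\eqref{eq:growth}, $\frac12\ip{x,Hx}=\lim_{t\to0}t^{-2}f(tx,0)\asymp\norm v^2$, which proves both claims about $H$. The inequality in~\eqref{eq:bias} follows from $\sum_i\pi_i\norm{x_i}^2\le\rho^2$, and the identity from $\sum_{i\in S_\ell}\pi_i(\mu_i-\bar\mu_\ell)=0$.
\end{proof}

\begin{lemma}[Weighted Euler inequality]\label{lem:euler}
There is a constant $\kappa>0$ such that, for all $(x,\delta)$ near the origin,
\begin{gather}
\norm g\lesssim f^{1/2},\qquad \norm{Pg}\lesssim f^{3/4},\label{eq:grad}\\
\ip{g,u+2v}\ge3f\quad\text{whenever }f\ge\kappa\Delta_\pi^2.\label{eq:euler}
\end{gather}
\end{lemma}

\begin{proof}
Use orthonormal coordinates on $T$, $T^\perp$ and $Z$, and say that the monomial $u^\alpha v^\beta\delta^\gamma$ has \emph{order} $|\alpha|+2|\beta|+2|\gamma|$. A monomial of order $k$ is $O(\rho^k)$. Let $F_k$ collect the terms of order $k$ in the degree-four Taylor polynomial of $f$ at the origin. Since $\norm{(x,\delta)}\lesssim\rho$,
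\[
f=\sum_{k=0}^8F_k+R,\qquad R=O(\rho^5),\qquad\nabla R=O(\rho^4).
\]
At the point $(tu+t^2v,\,t^2\delta)$ this expansion equals $\sum_kt^kF_k(u,v,\delta)+O(t^5)$, while Theorem~\ref{thm:geometry} says it is $O(t^4)$ as $t\downarrow0$. Hence $F_0=F_1=F_2=F_3=0$.

Differentiation in $u$ lowers the order by one, and differentiation in $v$ or $\delta$ lowers it by two. So $Pg=\nabla_uf=O(\rho^3)$, while $\nabla_vf$ and $\nabla_\delta f$ are $O(\rho^2)$. As $f\asymp\rho^4$, this proves~\eqref{eq:grad}.

The operator $E:=u\cdot\nabla_u+2v\cdot\nabla_v+2\delta\cdot\nabla_\delta$ multiplies each monomial by its order, and $ER=O(\rho^5)$. Thus $Ef=4f+O(\rho^5)$, and
\[
\ip{g,u+2v}=Ef-2\ip{\nabla_\delta f,\delta}\ge4f-C\rho f-C\Delta_\pi f^{1/2}.
\]
If $f\ge\kappa\Delta_\pi^2$, the right side is at least $(4-C\rho-C\kappa^{-1/2})f$. Taking $\kappa=4C^2$ and $\rho\le1/(2C)$ proves~\eqref{eq:euler}.
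\end{proof}

\section{Local acceleration}\label{app:acceleration}

The weights are now frozen, so we drop $\delta$ from the notation. We say that $x$ is \emph{above the floor} if $f(x)>\kappa\Delta_\pi^2$.

\begin{lemma}[One step]\label{lem:step}
There are constants $\varepsilon_1,\eta_0\in(0,\frac12]$ with the following property. Suppose that $\wnorm x\le\varepsilon_1$, $\Delta_\pi\le\varepsilon_1$, and $x$ is above the floor. Then $g=g(x)$ is nonzero, and:
\begin{enumerate}[(i)]
\item The Polyak step $x^+=x-f(x)g/\norm g^2$ satisfies
\[
\wnorm{x^+}^2\le\wnorm x^2-c\,\wnorm x^8/\norm g^2 .
\]
\item For $0<\eta\le\eta_0$, the short step $x^+=x-\eta g$ satisfies
\[
\wnorm{x^+}\le\wnorm x\qquad\text{and}\qquad
\norm{g(x^+)}\le\big(1-\tfrac12\lambda\eta\big)\norm g+C\eta\norm x^3 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\varepsilon_1$ so small that, whenever $\wnorm x$ and $\Delta_\pi$ are at most $\varepsilon_1$, Theorem~\ref{thm:geometry} and Lemma~\ref{lem:euler} apply and $\norm{\nabla^2_{xx}f-H}_{\mathrm{op}}\le\lambda/4$. By~\eqref{eq:euler} we have $g\ne0$ and, for $0\le t\le f/\norm g^2$,
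\begin{equation}\label{eq:lyapunov}
\wnorm{x-tg}^2=\wnorm x^2-2t\ip{g,u+2v}+t^2\wnorm g^2
\le\wnorm x^2-6tf+2t^2\norm g^2\le\wnorm x^2-4tf .
\end{equation}
Taking $t=f/\norm g^2$ and using $f\gtrsim\wnorm x^4$ proves (i). By~\eqref{eq:grad}, $f/\norm g^2\gtrsim1$. So for small $\eta_0$ we may also take $t=\eta$, which proves the first half of (ii).

The segment from $x$ to $x-\eta g$ therefore lies in the region where the Hessian is within $\lambda/4$ of $H$. Hence $g(x^+)$ is within $\frac14\lambda\eta\norm g$ of
\[
(\Id-\eta H)g=\big(\Id-\eta(H+\lambda P)\big)g+\lambda\eta Pg .
\]
We have $H+\lambda P\succeq\lambda\,\Id$. If $\eta_0\le1/\norm{H+\lambda P}_{\mathrm{op}}$, it follows that
\[
\norm{g(x^+)}\le\big(1-\tfrac34\lambda\eta\big)\norm g+\lambda\eta\norm{Pg}.
\]
Finally, \eqref{eq:euler} implies $f\le\norm g\norm x$. By~\eqref{eq:grad} and Young's inequality,
\[
\norm{Pg}\le C\norm g^{3/4}\norm x^{3/4}\le\tfrac14\norm g+C'\norm x^3 .\qedhere
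\]
\end{proof}

\subsection{Trajectory analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\varepsilon_0=\varepsilon_1/2$. The initial loss is bounded by a constant, so if $\Delta_\pi>\varepsilon_1$ the starting point already satisfies~\eqref{eq:rate}. Assume $\Delta_\pi\le\varepsilon_1$.

By Lemma~\ref{lem:step}, $\wnorm x$ does not increase while the iterates are above the floor. If some iterate is not above the floor, the first such iterate has $\norm x^4\lesssim f(x)\le\kappa\Delta_\pi^2$, and we are done. (When $\Delta_\pi=0$, that iterate is $x=0$ and the run ends there.) So assume that all iterates are above the floor.

Let $r_k\le1$ be the value of $\wnorm\cdot$ just after the $k$th Polyak step, and put $\theta:=e^{-\lambda\eta K/2}$. Suppose that $k<N$ and $r_k^3\ge\theta$. Let $x$ be the last point of epoch $k$, and let $s:=\wnorm x\le r_k$. Applying Lemma~\ref{lem:step}(ii) to the $K$ short steps and summing the geometric series gives
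\[
\norm{g(x)}\lesssim\theta+r_k^3\lesssim r_k^3 .
\]
By Lemma~\ref{lem:step}(i), $r_{k+1}^2\le s^2-cs^8/r_k^6$. This is at most $r_k^2/4$ if $s\le r_k/2$, and at most $(1-c/256)r_k^2$ otherwise. In both cases $r_{k+1}\le qr_k$ for a constant $q\in(0,1)$.

Since the $r_k$ are nonincreasing, we conclude that $r_N\le\max\{q^{N-1},\theta^{1/3}\}$. The last iterate has $\norm x\le r_N$, so Theorem~\ref{thm:geometry} gives $f(x)+\norm x^4\lesssim r_N^2+\Delta_\pi^2$. This is~\eqref{eq:rate}.
\end{proof}

\subsection{Contraction near the ravine}

\begin{proof}[Proof of Theorem~\ref{thm:ravine}]
Work in the coordinate $x$, so that $\cM=\{x:\nabla_vf(x,0)=0\}$ near the origin. The matrix $H$ vanishes on $T$ and is at least $\lambda$ on $T^\perp$. By the implicit function theorem, $\cM$ is a smooth graph $v=\psi(u)$ with $\psi(0)=0$ and $D\psi(0)=0$. For any small $x$, the nearest point $y=P_\cM(x)$ has $\norm y\le2\norm x$, so $(\Id-P)y=\psi(Py)=O(\norm x^2)$. First-order optimality of $y$ gives $P(x-y)=-D\psi(Py)^{\mathsf T}(\Id-P)(x-y)=O(\norm x^2)$. Therefore
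\begin{equation}\label{eq:projection}
P_\cM(x)=Px+O(\norm x^2).
\end{equation}

Now let $x$ satisfy~\eqref{eq:annulus}, with $r:=\norm x$ small and $y:=P_\cM(x)$. Constants may depend on $A$ from here on. From $\norm{x-y}\le Ar^3$ and~\eqref{eq:projection} we get $v=O(r^2)$, and both $\norm y$ and $\wnorm x$ equal $r+O(r^2)$.

At the point $(y,0)$ we have $\rho=O(r)$, and the gradient in $x$ lies in $T$. By~\eqref{eq:grad} that gradient is $O(r^3)$. Since $(x,\delta)$ is within $O(r^3)$ of $(y,0)$, also $\norm{g(x)}=O(r^3)$. Moreover $x$ is above the floor, because $f(x)\gtrsim r^4$ and $\Delta_\pi^2\le A^2r^6$. For small $r$, Lemma~\ref{lem:step}(i) now shows that the Polyak step satisfies
\[
\wnorm{x^{(0)}}^2\le r^2+O(r^3)-cr^2\le q_0^2r^2
\]
with a constant $q_0\in[\frac12,1)$.

Short steps preserve the bound $\wnorm{x^{(j)}}\le q_0r$. If $x^{(j)}$ is above the floor, this is Lemma~\ref{lem:step}(ii). If it is not, then $\norm{x^{(j)}}\lesssim\Delta_\pi^{1/2}$ by~\eqref{eq:growth} and $\norm{g(x^{(j)})}\lesssim\Delta_\pi$ by~\eqref{eq:grad}, so $\wnorm{x^{(j+1)}}=O(r^{3/2})\le q_0r$. Hence, for every $j$,
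\[
\norm{x^{(j)}}\le q_0\norm x
\qquad\text{and, by~\eqref{eq:projection},}\qquad
\norm{P_\cM(x^{(j)})}\le q_0r+O(r^2)\le\tfrac12(1+q_0)\norm y .
\]
The theorem follows with $q=\frac12(1+q_0)$.
\end{proof}

\section{Complements}

The proofs above do not depend on the following remarks.

\begin{remark}[Small loss implies the local hypotheses]
The informal statements in~\cite{WCF} assume that the loss is small, rather than $\norm{\mu-\tmu}$ and $\Delta_\pi$. That assumption suffices. Take a sequence of students with weights at least $w$ and loss tending to zero. By Pinsker's inequality, their characteristic functions converge to that of $p^\star$. After dividing out the Gaussian factor, L\'evy's continuity theorem shows that the mixing measures converge weakly to the teacher's. Every atom has mass at least $w$. So, assigning each student to its nearest teacher, we get $\norm{\mu-\tmu}\to0$ and $\Delta_\pi\to0$.
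\end{remark}

\begin{remark}[The loss need not be locally convex]\label{rem:nonconvex}
Let $d=1$ and $p^\star=\frac12\phi(\cdot\mid a)+\frac12\phi(\cdot\mid-a)$ with any $a>0$. Give the student the means $(a+t+s,\,a+t-s,\,-a+t)$ and the weights $(\frac14,\frac14,\frac12)$. Using $(\log p^\star)'(z)=-z+a\tanh(az)$ and integrating by parts twice, we find
\[
\partial_s^2\loss\big|_{s=0}=-\frac12\int\frac{p^\star(z+t)}{p^\star(z)}\,\phi''(z\mid a)\,dz
=-\frac{a^3t}{2}\int\tanh''(az)\,\phi(z\mid a)\,dz+O(t^2).
\]
The last integral is negative, because $\tanh''$ is odd and is negative on $(0,\infty)$. So the Taylor series contains the term $s^2t$, and $\partial_s^2\loss|_{s=0}<0$ for small $t<0$.
\end{remark}

\begin{remark}[General objectives]\label{rem:general}
Let $f$ be any $C^5$ function with $f(0)=0$ and $f(x)\gtrsim\norm x^4$ near $0$. Put $H=\nabla^2f(0)$ and $T=\ker H$, and omit $\delta$. The only Taylor terms of order below four that could be present are cubic in $u$, and they vanish because $f\ge0$ on $T$. Next,
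\[
F_4(u,v)=\lim_{t\to0}t^{-4}f(tu+t^2v)\gtrsim\norm u^4
\qquad\text{and}\qquad
F_4(0,v)=\tfrac12\ip{v,Hv}.
\]
So $F_4$ is positive on the compact set $\{\rho=1\}$, and $f=F_4+O(\rho^5)\asymp\rho^4$. The proofs of Lemmas~\ref{lem:euler} and~\ref{lem:step} and of Theorem~\ref{thm:main} now apply unchanged. This gives the nearly linear rate of~\cite{DDJ} at isolated minimizers, without the convexity assumed in~\cite{DD}.
\end{remark}

\end{document}
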